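\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\err}{err}

\title{Tight Margin-Based Generalization Bounds for\\
Support Vector Machines in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization of Support Vector Machines is usually explained by bounding
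the error of a hyperplane in terms of its margins on $m$ training points. The
best such bound, due to Larsen and Schalburg, sharpens a theorem of Gr{\o}nlund,
Kamma and Larsen and is optimal when the dimension of the data is unrestricted.
We prove a stronger bound under the same hypotheses, and a matching lower bound
in every dimension $d\ge3$. The new bound implies both the margin bound and the
VC bound, and it can have a factor $\ln\ln m$ where both of them have $\ln m$.
We also determine the worst-case generalization gap for data in an ellipsoid, up
to a constant factor in the margin, and for the Gaussian kernel on a cube of
fixed dimension.
\end{abstract}

\section{Introduction}

A \emph{Support Vector Machine (SVM)}~\cite{CV95} receives labeled points
$(x_1,y_1),\dots,(x_m,y_m)\in\R^d\times\{-1,1\}$ and returns a unit vector $w$,
which labels a point $x$ by the sign of $\dotp{x}{w}$. The number $y\dotp{x}{w}$
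is the \emph{margin} of $w$ on $(x,y)$. The hard margin SVM makes the smallest
training margin as large as it can. The soft margin SVM gives up on some
training points in exchange for a larger margin on the others. With a kernel,
either method can be run on the image of the data in a Hilbert space.

There are two classical reasons why such a classifier does not overfit: the
dimension may be small, or the margins may be large. Each leads to a
generalization bound that is optimal when the other parameter is unrestricted.
One might expect the better of the two bounds to be the truth. We show that it
is not, and we find the correct bound.

\subsection{Previous Generalization Bounds}

Let $X$ be the input space and $\Hs$ the unit ball of the ambient space. Unless
we say otherwise, $X$ is the ball of radius $R$ in $\R^d$. For a distribution
$\D$ over $X\times\{-1,1\}$, a sample $S\sim\D^m$ and a margin $\theta$, put
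\[
\Loss_\D(w)=\Pr_{(x,y)\sim\D}[y\dotp{x}{w}\le0],\qquad
\Loss_S^\theta(w)=\Pr_{(x,y)\sim S}[y\dotp{x}{w}\le\theta],\qquad
\rho=R/\theta .
\]
The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal
constants. We set $1/0=\infty$ and $\ln_+x=\ln\max\{1,x\}$, and we make the usual
assumption that the events we consider are measurable.

Following work of Bartlett and Shawe-Taylor~\cite{BST99}, Bartlett and
Mendelson~\cite{BM02} and McAllester~\cite{McA03}, Gr{\o}nlund, Kamma and
Larsen~\cite{GKL20} proved that with probability $1-\delta$, all $w\in\Hs$ and
$\theta>0$ satisfy
\begin{equation}\label{eq:gkl}
\Loss_\D(w)\le\Loss_S^\theta(w)+O\Big(\pi+\sqrt{\pi\Loss_S^\theta(w)}\Big),
\qquad \pi=\frac{\rho^2\ln m+\ln(1/\delta)}{m}.
\end{equation}
They also gave a nearly matching lower bound, in a dimension chosen according to
the other parameters. Larsen and Schalburg then improved~\eqref{eq:gkl} to meet
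that lower bound.

\begin{theorem}[Larsen and Schalburg~\cite{LS25}]\label{thm:ls}
With probability at least $1-\delta$, every unit vector $w$ and every $\theta$
with $1\le\rho^2\le m$ satisfy, for $\tau=\Loss_S^\theta(w)$,
\[
\Loss_\D(w)\le\tau+O\left(\frac{\rho^2\ln(em/\rho^2)+\ln(e/\delta)}{m}
+\sqrt{\tau\cdot\frac{\rho^2\ln(e/\tau)+\ln(e/\delta)}{m}}\right).
\]
\end{theorem}

Two standard bounds use the dimension. The first-order VC bound~\cite{LLS01} is
Theorem~\ref{thm:ls} with $d$ in place of $\rho^2$. Kontorovich and
Larsen~\cite{KL26} showed that, without a margin, it is tight for hyperplanes
through the origin when $d\ge3$, and not when $d=2$. The second bound comes from
a net of $\Hs$, and is~\eqref{eq:gkl} with $d\ln(1+\rho^2)$ in place of
$\rho^2\ln m$; compare~\cite{HG02}.

Margin bounds that use the spectrum of a kernel or of a covariance matrix appear
in~\cite{WSS01,SST13}. They do not determine the logarithmic factors. For the
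particular vector returned by the hard margin SVM, Hanneke and
Kontorovich~\cite{HK21,HK26} proved bounds with no logarithm. Our subject, as
in~\eqref{eq:gkl}, is bounds that hold for all hyperplanes at once.

\subsection{Our Contributions}

For $\rho\ge1$ and a margin error $\tau\in[0,1]$, let
\[
v=\min\{d,\rho^2\},\qquad \ell=\min\{1,\tau+v/m\},\qquad L=\ln(e/\ell).
\]
We show that the correct replacement for $\rho^2\ln m$ in~\eqref{eq:gkl} is
\begin{equation}\label{eq:Gamma}
\Gamma=d\,\ln\left(1+\min\left\{\frac1\ell,\ \rho^2,\ \frac{\rho^2L}{d}\right\}\right).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $X$ be the ball of radius $R$ in $\R^d$, let $\D$ be a distribution over
$X\times\{-1,1\}$ and let $\delta\in(0,1)$. With probability at least $1-\delta$
over $S\sim\D^m$, all $w\in\Hs$ and all $\theta\in(0,R]$ satisfy
\[
\Loss_\D(w)\le\Loss_S^\theta(w)+O\left(\frac{\Gamma+\ln(e/\delta)}{m}
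+\sqrt{\frac{\Gamma+\ln(e/\delta)}{m}\cdot\Loss_S^\theta(w)}\right),
\]
where $\Gamma$ is evaluated at $\tau=\Loss_S^\theta(w)$.
\end{theorem}

The minimum in~\eqref{eq:Gamma} is at least $v/d$. Using also
$\ln(1+1/\ell)\le L$ and $\ln(1+x)\le x$, we get
\begin{equation}\label{eq:sandwich}
v\ln2\le\Gamma\le vL .
\end{equation}
Since $L\le\ln(e/\tau)$, and $L\le\ln(em/v)$ when $v\le m$,
Theorem~\ref{thm:upper} implies Theorem~\ref{thm:ls} and the VC bound. It also
implies the net bound.

The term $\Gamma$ is of smaller order than the term $\rho^2L$ of
Theorem~\ref{thm:ls} whenever $d=o(\rho^2L)$, and it can improve on all three
earlier bounds at once. For example, let $d=\rho^2$, $m=d^2$ and
$\Loss_S^\theta(w)=0$, with $\delta$ constant. Each earlier bound is then of
order $d\ln m/m$, while Theorem~\ref{thm:upper} gives
\[
\Loss_\D(w)=O\left(\frac{d\ln\ln m}{m}\right).
\]

Our second result is that no further improvement is possible in terms of these
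parameters. Let $\gap=\gap_X(\theta,m,\tau,\delta)$ be the infimum of all
$\eps\ge0$ with the following property: for every $\D$ over $X\times\{-1,1\}$,
with probability greater than $1-\delta$, every $w\in\Hs$ with
$\Loss_S^\theta(w)\le\tau$ has $\Loss_\D(w)\le\Loss_S^\theta(w)+\eps$. For $x\ge0$
write
\[
\rate(x)=\min\{1,\ \pi+\sqrt{\pi\tau}\},\qquad\text{where }
\pi=\frac{x+\ln(e/\delta)}{m}.
\]
The next three theorems hold for all $m\ge1$, $\tau\in[0,1]$ and
$\delta\in(0,1/16]$.

\begin{theorem}\label{thm:lower}
If $X$ is the ball of radius $R\ge50\theta$ in $\R^d$ and $d\ge3$, then
$\gap\asymp\rate(\Gamma)$.
\end{theorem}

In a kernel feature space, the data typically extend far in a few directions and
very little in the rest. We model this by an ellipsoid
$X=\{Au:\|u\|_2\le1\}\subseteq\ell_2$, where $A$ is diagonal with entries
$a_1\ge a_2\ge\dots\ge0$. Define $\Lambda(0)=0$ and
\[
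\Lambda(k)=k\ln\Big(e+\min\Big\{\frac1\tau,\frac mk\Big\}\Big),\qquad
\Gamma_a(\theta)=\min_{k=0,1,2,\dots}
\Big\{\Lambda(k)+\sum_{j>k}\ln_+\frac{a_j}{\theta\sqrt{k+1}}\Big\}.
\]
As functions of a real $k>0$, $\Lambda(k)$ is increasing and $\Lambda(k)/k$ is
nonincreasing.

\begin{theorem}\label{thm:ellipsoid}
For every ellipsoid and every $\theta>0$ we have
$\gap\lesssim\rate(\Gamma_a(\theta/16))$. If $\theta<a_3^2/a_1$, then also
$\gap\gtrsim\rate(\Gamma_a(25\theta))$.
\end{theorem}

For instance, let $a_j=Rj^{-\alpha}$ with $\alpha>0$ and $\delta$ fixed, and let
$\rho$ be large, $m\ge\rho^4$ and $\tau=0$. Then the two bounds match, and the gap
has order
\begin{equation}\label{eq:poly}
\frac1m\min\Big\{\rho^{1/\alpha},\ (\rho^2\ln m)^{1/(2\alpha+1)}\Big\}.
\end{equation}
So every power of $\ln m$ between $0$ and $1$ occurs. Our method also applies to
feature sets that are not ellipsoids.

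\begin{theorem}\label{thm:gauss}
Fix $d\ge1$, and let $X$ be the image of $[0,1]^d$ under the feature map of the
kernel $e^{-\|x-x'\|_2^2/2}$. For all large enough $\rho=1/\theta$, and with
constants depending only on $d$,
\[
\gap\asymp\rate\big(\min\{\Lambda(d_\theta),\ d_\theta\ln\rho\}\big),
\qquad\text{where } d_\theta=\Big(\frac{\ln\rho}{\ln\ln\rho}\Big)^d .
\]
\end{theorem}

\section{Margin-Based Generalization Upper Bound}

Here we prove Theorem~\ref{thm:upper} and the upper bounds in
Theorems~\ref{thm:lower} and~\ref{thm:ellipsoid}. For now, $X$ is any bounded
subset of $\ell_2$, and $\theta\ge0$. A vector $w$ \emph{errs} on a labeled point
$(x,y)$ if $y\dotp{x}{w}\le0$, and \emph{clears} it if $y\dotp{x}{w}>\theta$.

\paragraph{Key Tools and Techniques.}
We bound the gap by counting the small sets on which a hyperplane can err while
clearing all other points. The count is geometric. We cut $\Hs$ into pieces that
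may be much wider than the margin, and balance the number of pieces against the
number of points that one piece can shatter. The three regimes
in~\eqref{eq:Gamma} resemble those found by Alon and Klartag~\cite{AK17} for
sketching inner products.

Passing from the count to the gap is delicate, because the count says nothing
about points with margin in $(0,\theta]$. In other words, we are dealing with a
partial concept class~\cite{AHHM21}. Alon, Hanneke, Moran and
Waknine~\cite{AHMW26} approximate such a class by short lists of sets, and
Zou~\cite{Zou26} builds a chaining argument on their lists. To get a first-order
bound, we condition on a part of the sample and confine the errors to a small
random set, in the spirit of the container method~\cite{BMS15,ST15}. Fixed points
of local entropies, related to the following definition, were used by
Zhivotovskiy and Hanneke~\cite{ZH18} for binary classes.

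\begin{definition}
A \emph{pattern} on labeled points $z_1,\dots,z_n\in X\times\{-1,1\}$ is a set
$I\subseteq[n]$ such that some $w\in\Hs$ errs on $z_i$ for all $i\in I$ and clears
$z_i$ for all $i\notin I$. A set of vectors \emph{shatters} the points if its
members realize all $2^n$ patterns. Let $G(n,k)$ be the largest number of
patterns of size at most $k$ on at most $n$ points, and let
\[
K=K_\theta(m,\tau)=\max\big\{k\in\mathbb{N}^+:\ G(\min\{m,k/\tau\},k)\ge2^k\big\},
\]
with $K=0$ if there is no such $k$.
\end{definition}

Observe that $K\le m$, that $K$ is nonincreasing in $\tau$, and that
$K\ge\min\{m,s\}$ if $\Hs$ shatters $s$ points. The upper bounds rest on two
lemmas.

\begin{lemma}\label{l:redUpper}
For all $X$, $\theta\ge0$, $m\ge1$, $\tau\in[0,1]$ and $\delta\in(0,1)$, we have
$\gap\lesssim\rate(K)$.
\end{lemma}

\begin{lemma}\label{l:countUpper}
If $X$ is an ellipsoid and $\theta>0$, then $K\le16\,\Gamma_a(\theta/16)$.
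\end{lemma}

Together they give the upper bound in Theorem~\ref{thm:ellipsoid}. We deduce the
results for the ball first, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper} and of the upper bound in
Theorem~\ref{thm:lower}]
The ball is the ellipsoid with $a_1=\dots=a_d=R$ and all other $a_j=0$. Let
$\ell\in(0,1]$ be arbitrary for the moment, and put $L=\ln(e/\ell)$ and
$y=\rho^2L/d$. By Lemma~\ref{l:countUpper}, for every integer $k\ge0$,
\[
K_\theta(m,\ell)\lesssim kL+\max\{d-k,0\}\ln_+\frac{256\rho^2}{k+1}.
\]
Taking $k=d$ gives $O(d\ln(1+1/\ell))$, and taking $k=0$ gives
$O(d\ln(1+\rho^2))$. Taking $k=\lfloor256\rho^2\rfloor$ if $y\le1$, and
$k=\lfloor d/L\rfloor$ if $y>1$, gives $O(d\ln(1+y))$. Hence
\begin{equation}\label{eq:ballK}
K_\theta(m,\ell)\lesssim\min\{\Gamma_1,\Gamma_2,\Gamma_3\},
\end{equation}
where $\Gamma_1=d\ln(1+1/\ell)$, $\Gamma_2=d\ln(1+\rho^2)$ and
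$\Gamma_3=d\ln(1+y)$.

Now let $\ell=\min\{1,\tau+v/m\}$, so that the minimum equals $\Gamma$.
By~\eqref{eq:sandwich}, $\tau\le\ell\le\tau+2\pi$ for every $\pi\ge\Gamma/m$, and so
$\pi+\sqrt{\pi\ell}\lesssim\pi+\sqrt{\pi\tau}$. Lemma~\ref{l:redUpper}, applied with
margin error $\ell$, therefore gives $\gap\lesssim\rate(\Gamma)$.

Theorem~\ref{thm:upper} needs all $\theta$ and $\tau$ at once. It suffices to prove
it for each of $\Gamma_1,\Gamma_2,\Gamma_3$ with failure probability $\delta/3$. For
integers $i,j\ge0$ let $\delta_{ij}=\delta/(12\cdot2^i(j+1)^2)$; these sum to at
most $\delta/3$. Given $w$ and $\theta$, choose $i$ and $j$ with
$2^{i-1}<\rho\le2^i$ and $2^{-j-1}<\ell\le2^{-j}$. With $\theta_i=R2^{-i}$ we have
$\Loss_S^0(w)\le\Loss_S^{\theta_i}(w)\le\Loss_S^\theta(w)\le2^{-j}$.

For $\Gamma_3$, apply Lemma~\ref{l:redUpper} and~\eqref{eq:ballK} to every triple
$(\theta_i,2^{-j},\delta_{ij})$. The union bound costs
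$\ln(\delta/\delta_{ij})\lesssim\ln(1+\rho^2L)\le\Gamma_3$.

For $\Gamma_1$, apply Lemma~\ref{l:redUpper} to every triple
$(0,2^{-j},\delta_{0j})$. Halfspaces through the origin shatter at most $d$ points,
so Claim~\ref{c:pieces} below gives $K_0(m,2^{-j})\lesssim dL\lesssim\Gamma_1$. The
union bound costs $\ln(\delta/\delta_{0j})\lesssim\Gamma_1$.

For $\Gamma_2$, fix for each $i$ a $2^{-i-1}$-net $V_i$ of $\Hs$ with
$|V_i|\le(1+2^{i+2})^d$. For $w'\in V_i$, let $p$ and $\hat p$ be the probabilities
of the event $y\dotp{x}{w'}\le\theta_i/2$ under $\D$ and under $S$. Put
$s=\ln(|V_i|/\delta_{i0})\lesssim\Gamma_2+\ln(e/\delta)$. By a Chernoff bound, with
probability $1-\delta_{i0}$ all $w'\in V_i$ satisfy
$p\le\hat p+\sqrt{2\hat ps/m}+2s/m$. For the $w'$ nearest to $w$ we have
$\Loss_\D(w)\le p$ and $\hat p\le\Loss_S^\theta(w)$, which completes the proof.
\end{proof}

\subsection{Counting Patterns}

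\begin{claim}\label{c:pieces}
If $\Hs$ is a union of at most $e^h$ pieces, none of which shatters more than $u$
points, then $K\le4h+8\Lambda(u)$.
\end{claim}

\begin{proof}
If $u=0$, each piece realizes at most one pattern, so $2^K\le e^h$. Otherwise we
may assume $K\ge u>0$, since $\Lambda(u)\ge u$. Let $y=\min\{1/\tau,m/u\}$ and
$x=1/(e(e+y))$. There are $2^K$ patterns on some $n\le Ky$ points. By the
Sauer--Shelah lemma, one piece realizes at most
\[
\sum_{i\le u}\binom ni\le x^{-u}e^{xn}\le e^{2\Lambda(u)+K/e}
\]
of them. Thus $K(\ln2-1/e)\le h+2\Lambda(u)$, and $\ln2-1/e>1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:countUpper}]
Let $k$ attain the minimum in $\Gamma_a(\theta/16)$, and put
$r=\theta\sqrt{k+1}/16$. The set $T=\{j>k:a_j>er\}$ is finite. The restriction of
$Aw$ to $T$ lies in an ellipsoid $E$ whose semi-axes all exceed $er$. Take a
maximal $er$-separated subset of $E$. The balls of radius $er/2$ around its points
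have disjoint interiors and lie in $\frac32E$. By comparing volumes, it has at most
$\prod_{j\in T}3a_j/(er)\le\prod_{j\in T}(a_j/r)^2$ points.

Divide $\Hs$ into pieces according to the nearest of these points. The
restriction of $Aw$ to the coordinates $j>k$ outside $T$ has norm at most $er$. So
for $w,w'$ in one piece, the restriction of $A(w-w')$ to the coordinates $j>k$ has
norm at most $2\sqrt2\,er<8r$.

Suppose a piece shatters $s$ points, and write $y_ix_i=Au_i$ with
$\|u_i\|_2\le1$. Let $V$ be the space of all $c\in\R^s$ for which the first $k$
coordinates of $\sum_ic_iu_i$ vanish. Then $\dim V\ge s-k$. Given $c\in V$, choose
$w$ in the piece that clears the points with $c_i>0$ and errs on the rest, and
choose $w'$ that does the opposite. Then
\[
\theta\|c\|_1\le\Big\langle A(w-w'),\sum_ic_iu_i\Big\rangle
\le8r\Big\|\sum_ic_iu_i\Big\|_2 .
\]
Let $c$ be the orthogonal projection onto $V$ of a uniform
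$\sigma\in\{-1,1\}^s$. Then $\E\|c\|_1\ge\E\dotp{c}{\sigma}=\dim V$ and
$\E\|\sum_ic_iu_i\|_2^2\le\sum_i\|u_i\|_2^2\le s$. Hence
\[
s-k\le\tfrac12\sqrt{s(k+1)}\le(s+k+1)/4 .
\]
So $3s\le5k+1$, which for integers implies $s\le2k$. Now apply
Claim~\ref{c:pieces} with $u=2k$ and $h=2\sum_{j>k}\ln_+(a_j/r)$, and use
$\Lambda(2k)\le2\Lambda(k)$.
\end{proof}

\subsection{From Patterns to Generalization}\label{sec:finite}

We begin the proof of Lemma~\ref{l:redUpper} in a finite setting. Let $\Omega$ be a
finite set, and let $\Rs$ be a nonempty family of pairs $(P,Q)$ of disjoint
subsets of $\Omega$. Later, $P$ will hold the points on which a vector errs and $Q$
the points it clears. A family of pairs \emph{shatters} $I\subseteq\Omega$ if for
every $J\subseteq I$ it has a member with $J\subseteq P$ and
$I\setminus J\subseteq Q$. Let $\Ps$ consist of all subsets of the sets $P$ that
occur in $\Rs$. We assume, for an integer $k\ge1$ and a real $M\ge k$, that
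\begin{equation}\label{eq:assume}
\Rs\text{ shatters no set of size more than }k,
\qquad\text{and}\qquad
\sum_{I\in\Ps}(2k/M)^{|I|}\le2^k .
\end{equation}
The second condition lets us confine most of $P$ to a set of size $O(M)$.

\begin{claim}\label{c:container}
For $0<b\le M$ there is a random set $B\subseteq\Omega$, always of size at most
$3M$, such that $\Pr[|P\setminus B|\le b]\ge\frac12(b/4M)^k$ for every $P\in\Ps$.
\end{claim}

\begin{proof}
Let $p=k/M$. For $F\subseteq\Omega$, let $\Phi(F)$ be the sum of $p^{|I|}$ over all
$I$ disjoint from $F$ with $I\cup F\in\Ps$. Then $1\le\Phi(F)\le2^k$ for $F\in\Ps$,
and $\Phi(F)=0$ otherwise. For $F\in\Ps$, draw one of these sets $I$ with
probability $p^{|I|}/\Phi(F)$. By Jensen's inequality and~\eqref{eq:assume},
$2^{\E|I|}\le\E2^{|I|}\le2^k$. Writing $F+x$ for $F\cup\{x\}$, we obtain
\[
\sum_{x\notin F}\Phi(F+x)=\frac{\Phi(F)\,\E|I|}{p}\le M\Phi(F).
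\]
So $B(F)=F\cup\{x\notin F:\Phi(F+x)>\Phi(F)/2\}$ has at most $|F|+2M$ elements.

Run the following walk from $F=\emptyset$. For each $x\notin B(F)$, move to $F+x$
with probability $\Phi(F+x)/(2M\Phi(F))$. With the remaining probability, which is
at least $1/2$, stop and output $B(F)$. The walk stays in $\Ps$, and each move at
least halves $\Phi$. Hence $|F|\le k$ throughout, and the output has size at most
$3M$.

Fix $P\in\Ps$ and put $\beta=b/2M$. We show by downward induction on $|F|$ that
from any reachable $F\subseteq P$, the walk ends with $|P\setminus B|\le b$ with
probability at least $\beta^{k-|F|}/(2\Phi(F))$. If $|P\setminus B(F)|\le b$, it is
enough to stop. Otherwise $F+x$ is reachable for each of the more than $b$
elements $x\in P\setminus B(F)$, and each of them contributes at least
\[
\frac{\Phi(F+x)}{2M\Phi(F)}\cdot\frac{\beta^{k-|F|-1}}{2\Phi(F+x)}
=\frac1b\cdot\frac{\beta^{k-|F|}}{2\Phi(F)} .
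\]
Taking $F=\emptyset$ proves the claim.
\end{proof}

Inside $B$ we use the first condition of~\eqref{eq:assume}. The next claim is a
randomized form of the approximate disambiguation theorem of~\cite{AHMW26}. A
proof is included in Appendix~\ref{app}.

\begin{claim}\label{c:list}
For $B\subseteq\Omega$ with $|B|\le3M$ and for $0<b\le M$, there is a random set
$f\subseteq B$ such that every $(P,Q)\in\Rs$ satisfies
$|(P\cap B)\setminus f|+|Q\cap f|\le2b$ with probability at least
$\exp(-O(k\ln^2(eM/b)))$.
\end{claim}

Two approximations of a pair $(P,Q)$ may differ arbitrarily outside $P\cup Q$,
which seems to rule out chaining. The next proof shows that they must be close
whenever the pair has a positive gap.

\begin{claim}\label{c:chain}
Assume~\eqref{eq:assume}, and let $\Omega$ be divided into blocks of size two. Let
$U$ contain one element of each block, chosen uniformly and independently, and let
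$U'=\Omega\setminus U$. For a universal constant $C_0$, with probability at least
$1-e^{-k}$, all $(P,Q)\in\Rs$ satisfy
\[
|P\cap U'|-|U\setminus Q|\le C_0\sqrt{Mk}.
\]
\end{claim}

\begin{proof}
Write $\Delta(f)=|f\cap U'|-|f\cap U|$ and, for a given pair,
$\err(f)=|P\setminus f|+|Q\cap f|$. Let $b_j=M4^{-j}$ for $j\ge0$. By
Claims~\ref{c:container} and~\ref{c:list}, there is a random set of size at most
$3M$ that has $\err\le3b_j$ for any fixed pair with probability at least
$e^{-Ck(j+1)^2}$, where $C$ is universal. Let $\F_j$ be a list of
$\lceil(j+2)e^{Ck(j+1)^2}\rceil$ independent copies of it, drawn independently of
$U$, and let $\F_{-1}$ be empty. Call a pair \emph{covered} if every $\F_j$ with
$j\ge0$ contains a set $f_j$ with $\err(f_j)\le3b_j$. Any fixed pair is covered
with probability at least $1-\sum_{j\ge0}e^{-j-2}\ge1/2$.

For fixed $f$ and $g$, the difference $\Delta(f)-\Delta(g)$ is a sum of independent
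random signs whose squared coefficients add up to at most $2|f\triangle g|$. By
Hoeffding's inequality and a union bound, there is a universal $C_1$ such that,
with probability at least $1-e^{-k}/2$,
\begin{equation}\label{eq:hoeff}
\Delta(f)-\Delta(g)\le C_1(j+1)\sqrt{k|f\triangle g|}
\quad\text{for all }j\ge0,\ f\in\F_j,\ g\in\F_{j-1}\cup\{\emptyset\}.
\end{equation}

Assume~\eqref{eq:hoeff}, and consider a covered pair with
$\gamma=|P\cap U'|-|U\setminus Q|\ge0$. For any sets $f$ and $g$,
\begin{align*}
|f\triangle g|&=\Delta(f)+\Delta(g)+2|(f\cup g)\cap U|-2|f\cap g\cap U'|,\\
|(f\cup g)\cap U|&\le|U\setminus Q|+|Q\cap f|+|Q\cap g|,\\
|f\cap g\cap U'|&\ge|P\cap U'|-|P\setminus f|-|P\setminus g|.
\end{align*}
Therefore
\begin{equation}\label{eq:close}
|f\triangle g|+2\gamma\le\Delta(f)+\Delta(g)+2\err(f)+2\err(g).
\end{equation}
Let $J\ge0$ be the largest integer with $b_J\ge\sqrt{Mk}$. For $j\le J$,
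\eqref{eq:hoeff} with $g=\emptyset$ gives
$\Delta(f_j)\lesssim(j+1)\sqrt{Mk}\le(j+1)b_j$. By~\eqref{eq:close},
$|f_j\triangle f_{j-1}|\lesssim(j+1)b_j$ for $1\le j\le J$. Now
use~\eqref{eq:close} with $f=g=f_J$, and then~\eqref{eq:hoeff} on each increment:
\[
\gamma\le3b_J+\Delta(f_0)+\sum_{j=1}^J\big(\Delta(f_j)-\Delta(f_{j-1})\big)
\lesssim\sqrt{Mk}\sum_{j\ge0}(j+1)^{3/2}2^{-j}.
\]
So $\gamma\le C_0\sqrt{Mk}$ for a universal $C_0$.

Finally, let $E$ be the event that some pair violates this bound. On $E$, select
such a pair as a function of $U$. It is covered with conditional probability at
least $1/2$, and then~\eqref{eq:hoeff} fails. Hence $\Pr[E]/2\le e^{-k}/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:redUpper}]
Let $k_0=K+\lceil\ln(e/\delta)\rceil$ and $k=10k_0$. We may assume $m\ge k$, since
otherwise $\rate(K)\gtrsim1$. In particular $K<m$, so $\Hs$ shatters at most $K$
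points. Set
\[
\begin{array}{lll}
t=\lfloor\min\{m/4,\,k_0/\tau\}\rfloor, & M=32km/t, & \text{if }\tau\le1/2,\\
t=0, & M=10m, & \text{if }\tau>1/2.
\end{array}
\]
In both cases $k\le M\lesssim k_0+\tau m$ and $\tau t\le k_0$. Let
$g=(2C_0+4)\sqrt{Mk}$. Let $E$ be the event that some $w$ has
$\Loss_S^\theta(w)\le\tau$ and $\Loss_\D(w)>\Loss_S^\theta(w)+g/m$. Since
$g/m\lesssim k_0/m+\sqrt{\tau k_0/m}$, it suffices to show that $\Pr[E]<\delta$.

\emph{Conditioning.} Let $T$ be the first $t$ points of $S$, and let $U$ be the
other $m-t$. Let $E_1$ be the event that some witness of $E$ clears all of $T$. We
claim that $\Pr[E_1]\ge e^{-3k_0}\Pr[E]$. This is trivial if $t=0$. Otherwise, fix
a sample in $E$ and a witness, and permute the sample at random. The witness clears
the first $t$ points with probability at least
$(1-4\tau/3)^t\ge e^{-3\tau t}\ge e^{-3k_0}$.

\emph{A second sample.} Draw $U'\sim\D^{m-t}$ independently. Let $w$ witness $E_1$.
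Then $j=m\Loss_S^\theta(w)\le\tau m$ is the number of points of $U$ that $w$ does
not clear. Its number of errors on $U'$ is binomial, with mean at least
\[
(1-t/m)(j+g)\ge j-k_0+3g/4\ge j+g/2 .
\]
A binomial variable is at least the integer part of its mean with probability at
least $1/2$. In that case $w$ makes more than $j+C_0\sqrt{Mk}$ errors on $U'$.

Let $\Omega$ index the points of $U$ and $U'$, with the $i$th points of the two
forming a block. For each $w$ that clears $T$, put into $\Rs$ the pair $(P,Q)$ of
indices on which it errs and which it clears. Let $E_2$ be the event that a member
of $\Rs$ violates the conclusion of Claim~\ref{c:chain}. We have shown that
$\Pr[E]\le2e^{3k_0}\Pr[E_2]$.

\emph{Checking~\eqref{eq:assume}.} The first condition always holds. If
$\tau>1/2$, the sum in the second is at most $(1+2k_0/m)^{2m}\le2^k$. Now let
$\tau\le1/2$ and $s\ge0$. Since $k_0+s>K$ and $t\le\min\{m,(k_0+s)/\tau\}$, the
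definition of $K$ gives $G(t,s)\le G(t,k_0+s)<2^{k_0+s}$. Hence
$G(t+s,s)\le2^sG(t,s)\le2^{k_0+2s}$.

A fixed set $I\subseteq\Omega$ of size $s$ lies in $\Ps$ exactly when it is a
pattern on the $t+s$ i.i.d.\ points of $T$ and $I$. By symmetry, this has
probability at most $G(t+s,s)/\binom{t+s}{s}$. Therefore
\[
\E\sum_{I\in\Ps}(2k/M)^{|I|}
\le\sum_{s\ge0}\Big(\frac{t}{16m}\Big)^s\frac{\binom{2m}{s}}{\binom{t+s}{s}}\,2^{k_0+2s}
\le2^{k_0}\sum_{s\ge0}2^{-s}=2^{k_0+1}.
\]
By Markov's inequality, \eqref{eq:assume} fails with probability at most
$2^{1-9k_0}$.

Swapping the two points within blocks changes neither the distribution of the
samples nor the truth of~\eqref{eq:assume}. Claim~\ref{c:chain} thus gives
$\Pr[E_2]\le2^{1-9k_0}+e^{-k}\le3e^{-6k_0}$. So $\Pr[E]\le6e^{-3k_0}<\delta$.
\end{proof}

\section{Existential Lower Bound}

Both lemmas of the previous section have converses.

\begin{lemma}\label{l:redLower}
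If $X$ contains a vector of norm greater than $\theta$ and $\delta\le1/16$, then
$\gap\gtrsim\rate(K)$.
\end{lemma}

\begin{lemma}\label{l:countLower}
If $X$ is an ellipsoid and $0<\theta<a_3^2/a_1$, then
$K\gtrsim\min\{m,\Gamma_a(25\theta)\}$.
\end{lemma}

Since $\rate(\min\{m,x\})=\rate(x)$, these give the lower bound in
Theorem~\ref{thm:ellipsoid}. The result for the ball follows by a calculation.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lower}]
As $d\ge3$, we have $a_3^2/a_1=R>\theta$. By Theorem~\ref{thm:ellipsoid}, it
suffices to show that for every integer $k\ge0$,
\[
\Lambda(k)+\frac{\max\{d-k,0\}}{2}\ln_+\frac{\rho^2}{625(k+1)}\gtrsim\Gamma .
\]
Note that $\Lambda(k)\ge kL/2$ for real $0\le k\le v$. If $k=0$, the left side is
at least a constant times $d\ln(1+\rho^2)$, because $\rho\ge50$. If $k\ge v/1250$,
then $\Lambda(k)\ge vL/2500\ge\Gamma/2500$ by~\eqref{eq:sandwich}.

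In the remaining case, put $x=\rho^2/(1250k)>1$ and $y=\rho^2L/d$. The left side is
at least
\[
\frac{kL}2+\frac d4\ln x\ \ge\ \frac{d}{2500}\Big(\frac yx+\ln x\Big)
\ \ge\ \frac{d\ln(1+y)}{2500},
\]
where we used $1+y\le x(1+y/x)\le xe^{y/x}$.
\end{proof}

\subsection{Constructing Patterns}

A \emph{$(b,N)$-grid} consists of $b\ge1$ groups of $N\ge2$ labeled points each,
such that every choice of one point per group is a pattern on the $bN$ points.
Kontorovich and Larsen~\cite{KL26}, following~\cite{ZH18}, use such grids without a
margin, placing each group on a circle in its own plane. We give each group many
coordinates and keep track of the margin. The tradeoff between dimension and margin
for realizing all sets of a given size is studied in~\cite{BBKP26}.

\begin{claim}\label{c:grid}
If there is a $(b,N)$-grid, then $K\gtrsim\min\{m,\Lambda(b),b\ln N\}$.
\end{claim}

\begin{proof}
Let $y=\min\{1/\tau,m/b\}$. A set with one point from each group is shattered, so
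$K\ge\min\{m,b\}$. This suffices if $y<2$. Otherwise let
$j=\lfloor\log_2\min\{y,N\}\rfloor\ge1$, and keep $2^j$ points of each group. We get
$2^{bj}$ patterns of size $b$ on $b2^j\le\min\{m,b/\tau\}$ points. So $K\ge bj$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:countLower}]
For an integer $b\ge1$, put $\eta^2=5\theta\sqrt b$ and
$H(b)=\sum_{j\ge3b}\ln_+(a_j/\eta^2)$. We first show that
\begin{equation}\label{eq:H}
K\gtrsim\min\{m,\Lambda(b),H(b)\}.
\end{equation}
We may assume $H(b)>0$. Let $\alpha_s=a_{(s+2)b}$, and let $J\ge1$ be any index with
$\alpha_J>\eta^2$. Take a maximal $\eta$-separated subset $T$ of
$\{t\in\R^J:\sum_st_s^2/\alpha_s\le1\}$. By comparing volumes,
$N=|T|\ge\prod_{s\le J}\sqrt{\alpha_s}/\eta>1$. For $t\in T$ define vectors in
$\R^{J+2}$ by
\[
u(t)=\frac1{\sqrt3}\Big(1,\ \frac{\|t\|_2^2}{\alpha_1},\
\Big(\frac{t_s}{\sqrt{\alpha_s}}\Big)_{s\le J}\Big),\qquad
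u^*(t)=\Big(\|t\|_2^2,\ \alpha_1,\ \big(-2t_s\sqrt{\alpha_s}\big)_{s\le J}\Big).
\]
Then $\|u(t)\|_2\le1$ and $\dotp{u(t)}{u^*(t')}=\|t-t'\|_2^2/\sqrt3$.

For $i\in[b]$, let $u_i(t)$ and $u_i^*(t)$ be copies of these vectors on the
coordinates $i,b+i,2b+i,\dots$. The semi-axes on those coordinates are at least
$\alpha_1,\alpha_1,\alpha_1,\alpha_2,\dots,\alpha_J$, so
$\|A^{-1}u_i^*(t)\|_2^2\le1+1+4$. Group $i$ consists of the points $Au_i(t)$,
$t\in T$, all labeled $+1$. Given $t^1,\dots,t^b\in T$, the vector
$w=(6b)^{-1/2}\sum_iA^{-1}u_i^*(t^i)$ lies in $\Hs$, and
\[
\dotp{Au_i(t)}{w}=\|t-t^i\|_2^2/\sqrt{18b}.
\]
This is $0$ if $t=t^i$ and greater than $\theta$ otherwise, so we have a
$(b,N)$-grid. Since the $a_j$ are nonincreasing,
$b\sum_{s\ge1}\ln_+(\alpha_s/\eta^2)\ge H(b)$. Hence the supremum of $b\ln N$ over
the admissible $J$ is at least $H(b)/2$, and Claim~\ref{c:grid}
gives~\eqref{eq:H}.

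Let $\Gamma'=\Gamma_a(25\theta)$, which is finite. Suppose first that
$\Lambda(3)\le\Gamma'/2$, and let $b$ be the largest integer with
$\Lambda(3b)\le\Gamma'/2$. Taking $k=3b$ in the definition of $\Gamma'$ shows that
$H(b)\ge\Gamma'/2$. Also $6\Lambda(b)\ge\Lambda(3b+3)>\Gamma'/2$.

Otherwise let $b=1$, so that $3\Lambda(1)>\Gamma'/2$. The assumption on $\theta$
gives $a_1/(25\theta)\le(a_3/(5\theta))^2$. Taking $k=0$ then shows that
$\Gamma'\le4\ln_+(a_3/(5\theta))+H(1)\le5H(1)$. In both cases the lemma follows
from~\eqref{eq:H}.
\end{proof}

\subsection{From Patterns to Distributions}

The rest of this section proves Lemma~\ref{l:redLower}. We may assume
$\tau\le1/2$, because $\gap$ is nondecreasing in $\tau$ and $K$ is nonincreasing.

We use two standard facts. First, a binomial or Poisson variable with an integer
mean is at most that mean with probability at least $1/2$. Second, for probability
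measures $P_0,P_1$ and an event $E$, data processing gives
$\mathrm{KL}(P_0\|P_1)\ge P_0(E)\ln(1/P_1(E))-\ln2$. Consequently,
\begin{equation}\label{eq:change}
P_0(E)\ge\tfrac12\quad\Longrightarrow\quad
P_1(E)\ge\tfrac14e^{-2\mathrm{KL}(P_0\|P_1)} .
\end{equation}

We start with the dependence on $\delta$. Let $u=\ln(1/\delta)$ and
$q_0=\lfloor\tau m\rfloor/m$, and put
\[
\eps=\min\Big\{\tfrac14,\ \tfrac1{16}\max\big\{u/m,\sqrt{q_0u/m}\big\}\Big\},
\qquad q=q_0+\eps .
\]
Take $x\in X$ with $\|x\|_2>\theta$, and let $w=x/\|x\|_2$. Let $\D$ give mass $q$ to
$(x,-1)$ and the rest to $(x,+1)$. The divergence of $\mathrm{Bin}(m,q_0)$ from
$\mathrm{Bin}(m,q)$ is at most $m\eps^2/(q(1-q))\le u/4$. By~\eqref{eq:change},
$\Loss_S^\theta(w)\le q_0$ with probability at least $\sqrt\delta/4\ge\delta$, while
$\Loss_\D(w)=q$. Thus $\gap\ge\eps\gtrsim\rate(0)$.

This proves the lemma when $K$ is bounded by a constant. From now on $K$ exceeds a
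large universal constant, and it remains to show
\begin{equation}\label{eq:goals}
\gap\gtrsim K/m,\qquad\text{and}\qquad
\gap\gtrsim\sqrt{\tau K/m}\quad\text{if }\tau m\ge700K .
\end{equation}
We need two claims, both proved in Appendix~\ref{app}. The second is a variant of a
theorem of Barvinok and Samorodnitsky~\cite{BS03}, who estimate the size of a set
family by its maximum weight under random weights.

\begin{claim}\label{c:amplify}
There are an integer $r$ with $K\lesssim r\le K$, distinct labeled points
$z_0,z_1,\dots,z_n$ with $n\le\min\{m,K/\tau\}$, and a family $\F$ of exactly
$\lceil e^{300r}\rceil$ patterns on them, each of which has size at most $r$ and
avoids $z_0$.
\end{claim}

\begin{claim}\label{c:weights}
Let $\F$ be a nonempty family of subsets of $[n]$ of size at most $r$. Let
$Y_1,\dots,Y_n$ be independent, with $\Pr[Y_i\ge s]\ge e^{-s-11}$ for all $s\ge0$
and $\E\max\{-Y_i,0\}\le11$. With probability at least $0.9$, some $I\in\F$ has
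$\sum_{i\in I}Y_i\ge\ln|\F|-230r$.
\end{claim}

Fix the objects of Claim~\ref{c:amplify}, and let $w_I$ realize the pattern
$I\in\F$. We choose $\D$ at random. The construction depends on a number $\mu>0$
with $\mu n\le m/10$ and on a set $I_0\subseteq[n]$. Let
$\lambda_1,\dots,\lambda_n$ be independent exponential variables with mean $\mu$.
Given these, let $\nu_1,\dots,\nu_n$ be independent Poisson variables with means
$\lambda_i$. We write $\lambda(I)$ and $\nu(I)$ for sums over $I$.

Put $m'=m+12\sqrt m\le13m$. Let $\D$ give mass $\lambda_i/m'$ to $z_i$ for
$i\in[n]\setminus I_0$, and the remaining mass to $z_0$. By Markov's inequality,
this defines a distribution with probability at least $0.9$. When it does, we may
realize $\nu_i$, for $i\notin I_0$, as the number of copies of $z_i$ among the first
$\tilde m$ terms of an i.i.d.\ sequence from $\D$, where $\tilde m$ is an independent
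Poisson variable with mean $m'$. Let $S$ be the first $m$ terms. By Chebyshev's
inequality, $\Pr[\tilde m<m]<0.1$. So with probability at least $0.8$,
\begin{equation}\label{eq:coupling}
\D\text{ is well defined, and each $z_i$ with $i\in[n]$ occurs at most $\nu_i$
times in $S$.}
\end{equation}
In each case below we find an event of probability at least $0.8$ which, together
with~\eqref{eq:coupling}, yields a vector with a large gap. By averaging, some fixed
$\D$ then has such a vector with probability at least $0.6>\delta$ over
$S\sim\D^m$.

\subsection{Small \texorpdfstring{$\tau$}{tau}}

We prove the first bound in~\eqref{eq:goals} with a vector that has no margin
errors, so it holds for every $\tau$. Let $\mu=1/10$, and let $I_0$ be an
independent uniform member of $\F$. Planting a random member in this way is an idea
from the work of Alweiss, Lovett, Wu and Zhang on sunflowers~\cite{ALWZ21}.

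The set $U=\{i:\nu_i=0\}$ contains each index independently with probability
$10/11$. Let $W=U\cup I_0$, and let $\F_B=\{I\in\F:I\subseteq B\}$ for
$B\subseteq[n]$. Then
\[
\Pr[W=B]=\frac1{|\F|}\sum_{I\in\F_B}(11/10)^{|I|}\Pr[U=B]
\le\frac{2^r|\F_B|}{|\F|}\Pr[U=B].
\]
Summing over all $B$ with $|\F_B|<|\F|/(10\cdot2^r)$ shows that
$|\F_W|\ge|\F|/(10\cdot2^r)$ with probability at least $0.9$. In that case
$\F'=\{I\setminus I_0:I\in\F_W\}$ consists of at least
$|\F|/(10\cdot4^r)\ge e^{296r}$ subsets of $U$.

Given $U$ and $I_0$, the variables $11\lambda_i$ for $i\in U$ are independent
exponentials with mean $1$. Apply Claim~\ref{c:weights} to them and to $\F'$. With
conditional probability at least $0.9$, some $I\in\F_W$ has
$\lambda(I\setminus I_0)\ge(296-230)r/11=6r$. Under~\eqref{eq:coupling}, no point
with index in $W$ is sampled. Hence $\Loss_S^\theta(w_I)=0$, while
$\Loss_\D(w_I)\ge6r/m'\gtrsim K/m$.

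\subsection{Large \texorpdfstring{$\tau$}{tau}}

Suppose $\tau m\ge700K$. Let $I_0=\emptyset$ and $\mu=\tau m/(700K)\ge1$, so that
$\mu n\le m/700$. We check that $Y_i=11(\lambda_i-\nu_i)/\sqrt\mu$ satisfies the
hypotheses of Claim~\ref{c:weights}. First, $\E(\lambda_i-\nu_i)^2=\mu$, so
$\E|Y_i|\le11$.

Next, let $u\ge1$. With probability $e^{-u}$ we have $\lambda_i\ge\mu u$. Condition
on such a value, and let $j=\lfloor\lambda_i-u\sqrt\mu\rfloor\ge0$. The divergence
of $\mathrm{Poisson}(j)$ from $\mathrm{Poisson}(\lambda_i)$ is at most
$(\lambda_i-j)^2/\lambda_i\le4u$. By~\eqref{eq:change}, $\nu_i\le j$ with
conditional probability at least $e^{-8u}/4$. Thus
$\Pr[Y_i\ge11u]\ge e^{-9u}/4\ge e^{-11u}$. Setting $u=1+s/11$ gives the required
tail bound.

So with probability at least $0.9$, some $I\in\F$ has
$\lambda(I)-\nu(I)\ge6r\sqrt\mu$. Moreover, $\E e^{\lambda(I)/(2\mu)}\le2^r$ for
each fixed $I\in\F$. Hence all $I\in\F$ satisfy $\lambda(I)\le700r\mu\le\tau m$,
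except with probability $|\F|2^re^{-350r}<0.1$. When both events
and~\eqref{eq:coupling} hold, we have $\Loss_S^\theta(w_I)\le\nu(I)/m\le\tau$ and
\[
\Loss_\D(w_I)-\Loss_S^\theta(w_I)\ge\frac{\lambda(I)}{m'}-\frac{\nu(I)}{m}
\ge\frac{6r\sqrt\mu}{m}-\frac{12\tau}{\sqrt m}\gtrsim\sqrt{\frac{\tau K}{m}} .
\]
The last step uses that $r\gtrsim K$ and that $K$ is large. This
proves~\eqref{eq:goals}, and with it Lemma~\ref{l:redLower}.

\section{Bounds for Kernels}

We first verify~\eqref{eq:poly}, with constants depending on $\alpha$. Let
$J_k=(\rho^2/(k+1))^{1/(2\alpha)}$. The sum in $\Gamma_a(\theta)$ equals
$\alpha\sum_{k<j\le J_k}\ln(J_k/j)$. It is always $O(J_k)$, and it has order $J_k$
when $J_k\ge4(k+1)$. Only $k\le\rho^2$ matters, and in that range
$\Lambda(k)\asymp k\ln m$. Hence
\[
\Gamma_a(\theta)\asymp\min_{k\ge0}\{k\ln m+J_k\}
\asymp\min\big\{\rho^{1/\alpha},(\rho^2\ln m)^{1/(2\alpha+1)}\big\}.
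\]
The same holds with $\theta/16$ or $25\theta$ in place of $\theta$, so
Theorem~\ref{thm:ellipsoid} gives~\eqref{eq:poly}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Constants in this proof may depend on $d$. By Lemmas~\ref{l:redUpper}
and~\ref{l:redLower}, it suffices to show that
$K\asymp\min\{m,\Lambda(d_\theta),d_\theta\ln\rho\}$. The feature map is
$\phi(x)_\alpha=e^{-\|x\|_2^2/2}x^\alpha/\sqrt{\alpha!}$, where $\alpha$ ranges over
multi-indices.

For the upper bound, note that the numbers $\phi(x)_\alpha^2$ form the joint law of
independent Poisson variables with means $x_i^2\le1$. So the coordinates with
$\max_i\alpha_i\ge q$ have squared norm at most $d/q!$. Choose an integer
$q\asymp\ln\rho/\ln\ln\rho$ with $2d/q!\le(\theta/16)^2$. Then $X$ lies in the
ellipsoid with $q^d$ semi-axes equal to $\sqrt2$ and all others equal to
$\theta/16$. Lemma~\ref{l:countUpper}, with $k=q^d$ and with $k=0$, gives
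$K\lesssim\min\{\Lambda(q^d),q^d\ln\rho\}$.

For the lower bound, let $N=\lfloor\rho^{1/4}\rfloor$ and
$q=\lfloor c\ln\rho/\ln\ln\rho\rfloor$, where $c>0$ is small. Put
$T_i=\{(2i-2+j/N)/(2q):j\in[N]\}$ for $i\in[q]$, and
$\Xi=\{1/q,2/q,\dots,1\}^{d-1}$. For each $(i,\xi)\in[q]\times\Xi$, form a group from
the points $\phi(t,\xi)$ with $t\in T_i$, all labeled $+1$. Given one choice
$t_{i,\xi}\in T_i$ per group, let
\[
p(t,x')=\sum_{\xi\in\Xi}h_\xi(x')\prod_{i=1}^q(t-t_{i,\xi})^2,
\]
where the $h_\xi$ are the product Lagrange polynomials of $\Xi$. Then $p$ vanishes
at the chosen points, and is at least $N^{-2}(2q)^{-2q}$ at the other points of the
groups.

The polynomial $p$ has degree at most $2q$ in each variable, and its coefficients
$p_\alpha$ satisfy $\sum_\alpha|p_\alpha|\le q^{O(q)}$. So the vector with entries
$w_\alpha=p_\alpha\sqrt{\alpha!}$ has norm at most $q^{O(q)}$, and
$\dotp{\phi(x)}{w}=e^{-\|x\|_2^2/2}p(x)$. After normalizing $w$, the points that
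were not chosen have margin at least $\rho^{-1/2}q^{-O(q)}$. This exceeds $\theta$
when $c$ is small enough. We have built a $(q^d,N)$-grid, and Claim~\ref{c:grid}
finishes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Alo83} N.~Alon. On the density of sets of vectors.
\emph{Discrete Math.}, 46, 1983.

\bibitem{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC
learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem{AHMW26} N.~Alon, S.~Hanneke, S.~Moran and T.~Waknine. Uniform convergence
at optimal rate and scale. arXiv:2610.24336, 2026.

\bibitem{AK17} N.~Alon and B.~Klartag. Optimal compression of approximate inner
products and dimension reduction. In \emph{FOCS}, 2017.

\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the
sunflower lemma. \emph{Ann.\ of Math.}, 194, 2021.

\bibitem{BMS15} J.~Balogh, R.~Morris and W.~Samotij. Independent sets in
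hypergraphs. \emph{J.\ Amer.\ Math.\ Soc.}, 28, 2015.

\bibitem{BBKP26} K.~Bangachev, G.~Bresler, J.~Kogan and Y.~Polyanskiy. Is
dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem{BM02} P.~L.~Bartlett and S.~Mendelson. Rademacher and Gaussian
complexities: risk bounds and structural results. \emph{JMLR}, 3, 2002.

\bibitem{BST99} P.~L.~Bartlett and J.~Shawe-Taylor. Generalization performance of
support vector machines and other pattern classifiers. In \emph{Advances in Kernel
Methods}, MIT Press, 1999.

\bibitem{BS03} A.~Barvinok and A.~Samorodnitsky. Random weighting, asymptotic
counting, and inverse isoperimetry. arXiv:math/0302177, 2003.

\bibitem{CV95} C.~Cortes and V.~Vapnik. Support-vector networks.
\emph{Machine Learning}, 20, 1995.

\bibitem{Fra83} P.~Frankl. On the trace of finite sets.
\emph{J.\ Combin.\ Theory Ser.~A}, 34, 1983.

\bibitem{GKL20} A.~Gr{\o}nlund, L.~Kamma and K.~G.~Larsen. Near-tight margin-based
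generalization bounds for support vector machines. In \emph{ICML}, 2020.

\bibitem{HK21} S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: new
applications and an optimal SVM margin bound. In \emph{ALT}, 2021.

\bibitem{HK26} S.~Hanneke and A.~Kontorovich. Sharp margin-based generalization
bounds for realizable SVM. arXiv:2609.17845, 2026.

\bibitem{HG02} R.~Herbrich and T.~Graepel. A PAC-Bayesian margin bound for linear
classifiers. \emph{IEEE Trans.\ Inform.\ Theory}, 48, 2002.

\bibitem{KL26} A.~Kontorovich and K.~G.~Larsen. A fine-grained understanding of
uniform convergence for halfspaces. arXiv:2605.06004, 2026.

\bibitem{LS25} K.~G.~Larsen and N.~Schalburg. Tight generalization bounds for
large-margin halfspaces. arXiv:2502.13692, 2025.

\bibitem{LLS01} Y.~Li, P.~M.~Long and A.~Srinivasan. Improved bounds on the sample
complexity of learning. \emph{J.\ Comput.\ System Sci.}, 62, 2001.

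\bibitem{McA03} D.~McAllester. Simplified PAC-Bayesian margin bounds. In
\emph{COLT}, 2003.

\bibitem{SST13} S.~Sabato, N.~Srebro and N.~Tishby. Distribution-dependent sample
complexity of large margin learning. \emph{JMLR}, 14, 2013.

\bibitem{ST15} D.~Saxton and A.~Thomason. Hypergraph containers.
\emph{Invent.\ Math.}, 201, 2015.

\bibitem{WSS01} R.~C.~Williamson, A.~J.~Smola and B.~Sch\"olkopf. Generalization
performance of regularization networks and support vector machines via entropy
numbers of compact operators. \emph{IEEE Trans.\ Inform.\ Theory}, 47, 2001.

\bibitem{ZH18} N.~Zhivotovskiy and S.~Hanneke. Localization of VC classes: beyond
local Rademacher complexities. \emph{Theoret.\ Comput.\ Sci.}, 742, 2018.

\bibitem{Zou26} L.-Y.~Zou. The optimal sample complexity of agnostic PAC learning
for partial concept classes. arXiv:2611.27946, 2026.

\end{thebibliography}

\appendix
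\section{Technical Lemmas}\label{app}

\begin{proof}[Proof of Claim~\ref{c:list}]
We use a weighted version of the count of shattered sets from~\cite{AHHM21}. We may
assume $B\ne\emptyset$. Let $\lambda=M/b\ge1$ and $q=2k/b$. For $H\subseteq\Rs$, let
$\Psi(H)$ be the sum of $q^{|I|}$ over the sets $I\subseteq B$ shattered by $H$. If
$H$ is nonempty, then
\[
1\le\Psi(H)\le\lambda^k(1+2k/M)^{3M}\le(e^6\lambda)^k .
\]
For $x\in B$, let $H_x^+$ and $H_x^-$ consist of the members of $H$ with $x\in P$
and with $x\in Q$, respectively. Let $\Psi_x(H)$ be the part of the sum $\Psi(H)$
that comes from sets containing $x$. A set shattered by $H_x^+$ or by $H_x^-$ avoids
$x$ and is shattered by $H$. If both shatter it, then $H$ also shatters its union
with $\{x\}$. Hence
\[
\Psi(H_x^+)+\Psi(H_x^-)\le\Psi(H)+\Psi_x(H)/q .
\]
Since $\sum_x\Psi_x(H)\le k\Psi(H)$, all but at most $b$ elements $x$ have
$\Psi_x(H)\le q\Psi(H)/2$. For these elements,
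$\min\{\Psi(H_x^+),\Psi(H_x^-)\}\le\frac34\Psi(H)$.

Let $f(H)=\{x\in B:\Psi(H_x^+)\ge\Psi(H_x^-)\}$, and run the following walk from
$H=\Rs$. With probability $1/2$, stop and output $f(H)$. Otherwise pick $x\in B$
uniformly, and move to $H_x^-$ if $x\in f(H)$ and to $H_x^+$ if not.

Fix $(P,Q)\in\Rs$. Suppose that $(P,Q)\in H$ and that
$|(P\cap B)\setminus f(H)|+|Q\cap f(H)|>2b$. Then with probability at least
$b/(6M)$, the next step keeps $(P,Q)$ in $H$ and multiplies $\Psi$ by at most $3/4$.
There can be at most $4k\ln(e^6\lambda)$ such steps. So the output is as required
with probability at least $\frac12(6\lambda)^{-4k\ln(e^6\lambda)}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:amplify}]
Take a family $\F_0$ of exactly $2^K$ patterns of size at most $K$ on at most
$\min\{m,K/\tau\}$ points. Deleting repeated points keeps the patterns distinct, so
we may assume that there are none. We first find $r$ with $K\lesssim r\le K$ and a
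subset $T$ of the points that carries at least $e^{302r}$ patterns of size at most
$r$.

Let $s\le K$ be the VC dimension of $\F_0$, and let $\eps=1/2000$. If
$s\ge\eps K/4$, let $T$ be a shattered set of size $s$ and let
$r=\lfloor se^{-302}\rfloor$. Then $\binom sr\ge e^{302r}$, and $r\gtrsim K$ because
$K$ is large.

Suppose $s<\eps K/4$. By the shifting lemma of Alon~\cite{Alo83} and
Frankl~\cite{Fra83}, there is a family $\F^*$, closed under taking subsets, such that
$|\F^*|=|\F_0|$ and $\F^*$ has at most as many traces as $\F_0$ on every set. In
particular its members have size at most $s$. Let $T$ contain each point
independently with probability $\eta=2^{-2/\eps}$, and let $r=\lceil\eps K\rceil$.

The number of traces of $\F_0$ on $T$ is at least the number of members of $\F^*$
contained in $T$. Its expectation is therefore at least $2^K\eta^s\ge2^{K/2}$. The
expected number of $I\in\F_0$ with $|I\cap T|>r$ is at most
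$2^K\cdot2^K\eta^r\le1$. So some $T$ carries at least $2^{K/2}-1\ge e^{302r}$ traces
of size at most $r$, and each trace is a pattern on $T$.

In both cases $2^{|T|}\ge e^{302r}$, so $|T|\ge2r$. Hence some $z_0\in T$ lies in at
most half of these patterns. Keep $\lceil e^{300r}\rceil$ of the patterns that
avoid it.
\end{proof}

\begin{proof}[Proof of Claim~\ref{c:weights}]
Let $Y_i^-=\max\{-Y_i,0\}$. Using quantile functions, write $Y_i$ as a nonincreasing
function of $V_i$, where the $V_i$ are independent and uniform on $(0,1)$. The tail
assumption gives $\ln(1/V_i)\le Y_i+Y_i^-+11$.

Generate a uniform $I\in\F$ one coordinate at a time. Let $q_i$ be the conditional
probability that $i\in I$ given the earlier decisions, and put $i$ into $I$ if
$V_i\le q_i$. Then
\[
\ln|\F|=\sum_{i\in I}\ln\frac1{q_i}+\sum_{i\notin I}\ln\frac1{1-q_i}
\le\sum_{i\in I}Y_i+Z,
\]
where
\[
Z=\sum_{i\in I}(Y_i^-+11)+\sum_{i\notin I}\ln\frac1{1-q_i}\ \ge0 .
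\]
Condition on the decisions before $i$. Since $Y_i^-$ is nondecreasing in $V_i$, we
have $\E[Y_i^-\mathbf 1_{V_i\le q_i}]\le11q_i$. Also
$(1-q_i)\ln\frac1{1-q_i}\le q_i$. Therefore
$\E Z\le23\,\E\sum_iq_i=23\,\E|I|\le23r$, and Markov's inequality finishes the
proof.
\end{proof}

\end{document}
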